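\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{Accelerating Restarted Krylov Iterations of Bounded Order\\ by the Choice of Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iteration function $F_t$ of Kalantari's {\it Centering Triangle Algorithm} (CTA) is one cycle, of length $t$, of a restarted minimal residual method for a symmetric positive semidefinite matrix $H$. After a change of variables it is a cycle of restarted Conjugate Gradients (CG). For fixed $t$, its worst-case cost is linear in the condition number $\kappa$. Experiments suggest that much better performance results from varying $t$ among small values. We prove three worst-case results on such schedules. They hold in exact arithmetic and do not depend on the dimension.

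First, no fixed periodic schedule improves the order in $\kappa$. If the restart lengths in one period add up to $D$, then some system requires cost at least $(\kappa-1)\ln(1/\varepsilon)/(2D)-D$ to reach relative accuracy $\varepsilon$.

Second, the restart lengths one and two suffice to attain the order of unrestarted CG on {\it balanced} systems, those whose spectral measure is symmetric about a point. Given a bound on $\kappa$, a deterministic adaptive choice between $F_1$ and $F_2$ has cost $O(\sqrt\kappa\,\ln^6\kappa\,\ln(2/\varepsilon))$, which is optimal up to the logarithms in $\kappa$. In the CG form, systems with Property A become balanced after diagonal scaling and half a Gauss--Seidel sweep. Given an estimate of the matrix norm, every linear or least-squares system reduces to a balanced one with twice as many unknowns.

Third, for an arbitrary unmodified $H$, a random schedule of $F_1$ and $F_5$ that depends only on a bound on $\kappa$ has expected cost $O(\kappa\, e^{-\sqrt{\ln\kappa}/20}\ln(2/\varepsilon))$.
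\end{abstract}

\section{Introduction} \label{sec1}

This article concerns the speed that a Krylov method can reach when it is restarted after a bounded number of steps and the only freedom is when to restart. Consider $Ax=b$, where $A$ is a real matrix of any size and rank. Let $H=AA^T$; if $A$ is symmetric positive semidefinite (PSD), the choice $H=A$ is also allowed. Let $\kappa$ be the ratio of the extreme positive eigenvalues of $H$. Kalantari \cite{Kal} studies the iteration functions
\[
F_t(r)=r-\sum_{i=1}^t\alpha_{t,i}(r)H^ir,
\]
where $r=b-Ax$ and the coefficients minimize $\Vert F_t(r)\Vert$. They leave unchanged the projection $r_*$ of $r$ onto the kernel of $H$. This is the least-squares residual, and it is zero when the system is consistent.

\begin{definition}
A {\it schedule} is a sequence of positive integers $t_1,t_2,\dots$, which generates the residuals $r_k=F_{t_k}(r_{k-1})$. It is {\it adaptive} if $t_k$ may depend on the earlier residuals. The {\it cost} of $r_k$ is $t_1+\dots+t_k$. We say $r_k$ has {\it relative accuracy} $\varepsilon\in(0,1)$ if $\Vert r_k-r_*\Vert\le\varepsilon\Vert r_0-r_*\Vert$.
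\end{definition}

For the schedules considered here, the cost is the number of matrix-vector multiplications up to a constant factor. The analysis in \cite{Kal} gives cost $O(\kappa\ln\varepsilon^{-1})$, whereas the Conjugate Gradient method (CG) \cite{HS} needs $O(\sqrt\kappa\ln\varepsilon^{-1})$. Nevertheless, in the experiments of \cite{Kal} a schedule that runs up and down through $1,\dots,5$ competes with CG. The question is whether a schedule with bounded entries can really change the dependence on $\kappa$.

Constant schedules are well understood. Akaike \cite{Akaike} proved that for $t=1$ the residual directions approach a two-cycle. Forsythe \cite{Forsythe} exhibited two-cycles for every $t$. His conjecture that the directions always approach one was recently settled by Colbrook, Stepaniants and Townsend \cite{CST}. The Chebyshev bound for one cycle is sharp \cite{Greenbaum}, and along a two-cycle it is attained at every restart.

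A change of restart length breaks the two-cycle, and the benefit has been observed many times. The idea of following a run of steepest descent steps by an acceleration step goes back to Forsythe and Motzkin \cite{FM}. Pronzato, Wynn and Zhigljavsky \cite{PWZ} report much faster convergence from switching periodically between the lengths one and two. Baker, Jessup and Kolev \cite{BJK} vary the restart length of GMRES for the same reason. Gonzaga and Schneider \cite{GS} obtain very good performance by mixing exact line searches with short steps, which is the closest precursor of Section \ref{sec4}. To our knowledge, no earlier work proves a worst-case cost $o(\kappa)\ln\varepsilon^{-1}$ for a schedule with bounded entries.

When step sizes may be prescribed freely, acceleration is classical. Young \cite{Young53} uses the reciprocals of Chebyshev nodes, Kalousek \cite{Kalousek} draws the nodes from the arcsine law, and Altschuler and Parrilo \cite{AP} treat general smooth strongly convex functions. In our setting no step size can be prescribed, since each step is an exact minimization.

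\subsection{Summary of the Results}

All results assume exact arithmetic. Section \ref{sec2} describes $F_t$ as a map on spectral measures, which covers CTA and restarted CG at once, and proves two auxiliary lemmas.

Section \ref{sec3} treats periodic schedules. Theorem \ref{thmper} shows that each of them has a slow periodic orbit. Hence every fixed periodic schedule has worst-case cost of order $\kappa\ln\varepsilon^{-1}$. The orbit comes from Brouwer's fixed point theorem.

Section \ref{sec4} treats systems whose spectral measure is symmetric about a point. Theorem \ref{thmbal} shows that, given a bound on $\kappa$, an adaptive schedule with entries in $\{1,2\}$ has cost $O(\sqrt\kappa\ln^6\kappa\,\ln(2/\varepsilon))$ on them. The hard examples of Section \ref{sec3} belong to the same class, so the acceleration is due to the schedule. Corollary \ref{cordouble} extends the bound to every linear or least-squares system, by applying restarted CG to a doubled system built from an estimate of $\Vert A\Vert$.

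Section \ref{sec5} assumes no symmetry and does not modify the system. Theorem \ref{thmgen} gives a non-adaptive random schedule with entries in $\{1,5\}$, depending only on a bound on $\kappa$. Its expected cost is below $\kappa\ln(2/\varepsilon)$ by a factor that exceeds every power of $\ln\kappa$. In this generality we do not obtain the order $\sqrt\kappa$.

\section{The Iteration Functions as Maps on Measures} \label{sec2}

\subsection{Spectral Measures}

Let $\Pi_\lambda$ be the orthogonal projection onto the eigenspace of $H$ for $\lambda$. To a residual $r$ we attach its {\it spectral measure} and {\it energy}:
\[
\nu=\sum_{\lambda>0}\lambda\Vert\Pi_\lambda r\Vert^2\delta_\lambda,
\qquad E(\nu)=\int\frac{d\nu}{\lambda}=\Vert r-r_*\Vert^2 .
\]
We write $|\nu|$ for the total mass and $\bar\nu=\nu/|\nu|$. We have $F_t(r)=p(H)r$, where $p$ minimizes $E(p^2\nu)$ subject to $\deg p\le t$ and $p(0)=1$. Thus $F_t$ acts by
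\begin{equation} \label{orth}
\nu\mapsto p^2\nu,\qquad p(0)=1,\qquad \int p(\lambda)\lambda^i\,d\nu=0\quad(0\le i<t).
\end{equation}
If $\nu$ has at most $t$ atoms, then $p^2\nu=0$ and we say the iteration {\it terminates}. Otherwise $p$ is the orthogonal polynomial of degree $t$ for $\nu$. Its zeros, the Ritz values, are simple and lie in the convex hull of the support. The smallest is
\begin{equation} \label{ritz}
\theta_{\min}=\min\Big\{\int\lambda q^2d\nu\Big/\int q^2d\nu:\ q\ne0,\ \deg q<t\Big\}.
\end{equation}

A cycle of $t$ steps of CG for a consistent symmetric PSD system $Mz=d$ also acts by (\ref{orth}). There $\nu=\sum_\lambda\Vert\Pi_\lambda g\Vert^2\delta_\lambda$ is formed from $g=d-Mz$ and the eigenspaces of $M$, and $E$ is the squared $M$-seminorm of the error. We call this the {\it CG form} and use the same symbol $F_t$. CTA with $H=AA^T$ is the CG form for $A^TAx=A^Tb$. The three theorems below concern (\ref{orth}), so they hold in both forms.

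\subsection{Two Auxiliary Lemmas}

The {\it step sum} of a sequence of nonterminating steps is $\sum1/\theta$, taken over the zeros $\theta$ of all their polynomials.

\begin{lemma} \label{lemsum}
Suppose $\nu$ is supported in $[\alpha,\infty)$, $\alpha>0$. A sequence of steps with step sum $S$ multiplies the energy by at most $e^{-\alpha S}$.
\end{lemma}

\begin{proof}
It suffices to treat one step, with zeros $\theta_1<\dots<\theta_t$. Write $p=(1-\lambda/\theta_1)q$. Since $\int pq\,d\nu=0$, we have $E(p^2\nu)=\int pq\,d\nu/\lambda$. For $\lambda\ge\theta_1$ we have $pq\le0$. For $\alpha\le\lambda\le\theta_1$ we have $0\le pq\le p(\alpha)\le\exp(-\alpha\sum_i1/\theta_i)$.
\end{proof}

The next lemma collects identities for $F_1$. The monotonicity of the variance is due to Akaike \cite{Akaike}. For related estimates at every restart length, see \cite[Lemma 2.1]{CST}.

\begin{lemma} \label{lemone}
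Let $\nu_0$ be supported in $(0,1]$ and have at least two atoms. Its orbit $\nu_k$ under $F_1$ does not terminate. Let $\theta_k$ and $v_k$ be the mean and variance of $\bar\nu_k$, so that $\nu_{k+1}=(1-\lambda/\theta_k)^2\nu_k$. Then:

(i) $|\nu_{k+1}|/|\nu_k|=v_k/\theta_k^2$, \ $E(\nu_k)-E(\nu_{k+1})=|\nu_k|/\theta_k$, \ and \ $\theta_k\theta_{k+1}\ge v_k$.

(ii) $v_{k+1}\ge v_k$, and $v_{k+1}\theta_{k+2}=v_k\theta_k+(v_{k+1}-v_k)a_k$ for some $a_k\in[0,1]$.

(iii) The polynomial $R_k=(\lambda-\theta_k)(\lambda-\theta_{k+1})/v_k$ satisfies
\[
\int(R_k-1)^2d\bar\nu_k=\frac{v_{k+1}-v_k}{v_k},\qquad
\bar\nu_{k+2}=\frac{v_k}{v_{k+1}}R_k^2\,\bar\nu_k .
\]
\end{lemma}

\begin{proof}
The two equalities in (i) follow by expanding $(1-\lambda/\theta_k)^2$. Let $X$ be multiplication by $\lambda$ in $L^2(\bar\nu_0)$. Set $e_0=1$ and $\sqrt{v_k}\,e_{k+1}=(X-\theta_k)e_k$. Then $\bar\nu_k=e_k^2\bar\nu_0$, and $e_k,e_{k+1}$ are orthonormal. The compression of $X$ to their span is PSD and has determinant $\theta_k\theta_{k+1}-v_k$. This proves (i). Next,
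\[
\sqrt{v_{k+1}}\,e_{k+2}=(X-\theta_{k+1})e_{k+1}=\sqrt{v_k}\,e_k+w,
\]
where $w$ is orthogonal to $e_k$ and $e_{k+1}$, hence also to $Xe_k$. Therefore $v_{k+1}=v_k+\Vert w\Vert^2>0$ and $v_{k+1}\theta_{k+2}=v_k\theta_k+\langle Xw,w\rangle$. This proves (ii) and nontermination. Finally, $R_k(X)e_k=e_k+w/\sqrt{v_k}=\sqrt{v_{k+1}/v_k}\,e_{k+2}$, which gives (iii).
\end{proof}

\begin{definition}
A spectral measure is {\it balanced} if it is invariant under $\lambda\mapsto2c-\lambda$ for some $c>0$.
\end{definition}

\section{Worst-Case Complexity of Periodic Schedules} \label{sec3}

Let $T_D$ denote the Chebyshev polynomial of degree $D$.

\begin{theorem} \label{thmper} {\rm (Slow Periodic Orbits)}
Consider the schedule that repeats $t_1,\dots,t_p$ forever, and let $D=t_1+\dots+t_p$. For every $\kappa>1$ there are a positive diagonal matrix $H$ of order at most $D+1$ and condition number $\kappa$, and a residual $r_0\neq0$ with balanced spectral measure, such that
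\[
\Vert r_{kp}\Vert=\varrho^k\Vert r_0\Vert\quad\text{for all }k\ge0,\qquad
\varrho\ge\frac1{T_D\big(\frac{\kappa+1}{\kappa-1}\big)}\ge\exp\Big(-\frac{2D^2}{\kappa-1}\Big).
\]
Consequently, relative accuracy $\varepsilon$ requires cost at least $(\kappa-1)\ln(1/\varepsilon)/(2D)-D$.
\end{theorem}

\begin{proof}
Let $\mathcal Z$ be the set of arrays $z=(z_{j,i})$, $1\le j\le p$, $1\le i\le t_j$, with
\[
-1\le z_{j,1}\le\dots\le z_{j,t_j}\le1,\qquad z_{j,i}=-z_{j,t_j+1-i}.
\]
It is nonempty, compact and convex. For $z\in\mathcal Z$ set $\pi_j(x)=\prod_i(x-z_{j,i})$, $P_0=1$, $P_j=\pi_1\cdots\pi_j$ and $W=P_p$. Each of these polynomials is even or odd. For an integer $N\ge1$, let $\mu_{z,N}$ be the probability measure on $[-1,1]$ with density proportional to $W^{2N}$.

Let the $j$-th row of $\Phi_N(z)$ consist of the ordered zeros of the orthogonal polynomial of degree $t_j$ for $P_{j-1}^2\mu_{z,N}$. This measure is even and has infinite support, and its moments are continuous in $z$. Hence $\Phi_N$ maps $\mathcal Z$ continuously into itself. By Brouwer's theorem it has a fixed point $z^N$.

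Pass to a subsequence along which $z^N\to z$ and $\mu_{z^N,N}\to\mu$ weakly. From now on $\pi_j$, $P_j$ and $W$ belong to the limit $z$. The probability measure $\mu$ is even, and the fixed point equations give, in the limit,
\begin{equation} \label{limorth}
\int\pi_j(x)\,x^i\,P_{j-1}(x)^2\,d\mu=0\qquad(0\le i<t_j,\ 1\le j\le p).
\end{equation}

Let $\omega=\max_{[-1,1]}|W|>0$. We claim that $|W|=\omega$ on the support of $\mu$. Fix $0<\eta<\omega/3$. The polynomials $W_N$ belonging to $z^N$ converge uniformly to $W$ on $[-1,1]$. So for large $N$ we have $|W_N|\ge\omega-\eta$ on a fixed interval, while $|W_N|\le\omega-2\eta$ on the relatively open set $U=\{|W|<\omega-3\eta\}$. Thus $\mu_{z^N,N}(U)\to0$ and $\mu(U)=0$. This proves the claim.

A point of the support is therefore $\pm1$ or a zero of $W'$, so there are at most $D+1$ such points. No $\pi_j$ vanishes at any of them. Hence (\ref{limorth}) forces their number to exceed every $t_j$, and $\pi_j$ is the orthogonal polynomial of degree $t_j$ for $P_{j-1}^2\mu$.

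Let $[-\xi,\xi]$ be the convex hull of the support. Let $\nu$ be the image of $\mu$ under the increasing affine map of $[-\xi,\xi]$ onto $[1,\kappa]$. The point $\lambda=0$ corresponds to $x_0=-\xi(\kappa+1)/(\kappa-1)$. Take the atoms $\lambda$ of $\nu$ as the diagonal entries of $H$, and the numbers $(\nu(\{\lambda\})/\lambda)^{1/2}$ as the entries of $r_0$. By (\ref{orth}) and (\ref{limorth}), the $j$-th step applies $\pi_j/\pi_j(x_0)$. One period therefore multiplies $\nu$ by the constant $\varrho^2$, where $\varrho=\omega/|W(x_0)|$, and so does every later period.

The extremal property of $T_D$ gives $|W(x_0)|\le\omega\,T_D((\kappa+1)/(\kappa-1))$. The function $\ln T_D$ is concave on $[1,\infty)$, with value $0$ and slope $D^2$ at $1$. This gives both bounds on $\varrho$. The bound on the cost follows because the residual norms are nonincreasing.
\end{proof}

\begin{example}
The schedule that repeats $1,2,3,4,5,4,3,2$ has $D=24$. Its worst-case cost is at least $(\kappa-1)\ln(1/\varepsilon)/48-24$.
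\end{example}

\begin{remark} \label{remopt}
For $p=1$ we recover the known sharpness of the Chebyshev bound, on a balanced measure. Any steps of total cost at most $D$ leave a residual at least as large as that of $F_D$. Hence, for $\kappa\ge4$, every schedule, adaptive or not, has worst-case cost $\Omega(\sqrt\kappa\ln\varepsilon^{-1})$ on balanced measures.
\end{remark}

\section{Schedules of Orders One and Two for Balanced Systems} \label{sec4}

\subsection{Balanced Systems and Their Folded Measures}

\begin{example} \label{exA}
Consider the CG form for a consistent system with PSD matrix
\[
M=\begin{pmatrix}cI&B\\B^T&cI\end{pmatrix},
\]
and suppose the second block of the residual $g$ is zero. With $Q={\rm diag}(I,-I)$ we have $QMQ=2cI-M$ and $Qg=g$, so the spectral measure is balanced. Every positive definite matrix with Young's Property A, such as the five-point Laplacian, takes this form after a permutation and diagonal scaling. Half a Gauss--Seidel sweep makes the second block of $g$ vanish. Reid \cite{Reid} exploited this structure in CG. For CTA with $H=AA^T$ it arises when $A=[U\ V]$, $U^TU=I$, $V^TV=I$ and $x_0=(0,V^Tb)$.
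\end{example}

Let $\nu$ be balanced, and scale so that $c=1$. Its {\it folded measure} $\mu$ is its image under $y=\lambda(2-\lambda)$. If the ratio of the extreme atoms of $\nu$ is at most $K$, then $\mu$ is supported in $[4K/(K+1)^2,1]\subset[1/K,1]$. Throughout this section, $\theta$ denotes the mean of $\bar\mu$. For CTA it is
\[
\theta=2-\phi_1\phi_3/\phi_2^2,\qquad\phi_i=r^TH^ir,
\]
and in the CG form the same formula holds with $\phi_i=g^TM^{i-1}g$. It can thus be computed with $O(1)$ matrix-vector multiplications and without knowing $c$.

\begin{lemma} \label{lemfold}
If $\nu$ is balanced with $c=1$, then $E(\nu)=E(\mu)$. Both $F_1$ and $F_2$ preserve balance, and they act on the folded measure by
\[
F_1:\ \mu\mapsto(1-y)\mu,\qquad F_2:\ \mu\mapsto(1-y/\theta)^2\mu .
\]
\end{lemma}

\begin{proof}
The average of $1/\lambda$ and $1/(2-\lambda)$ is $1/y$, which gives the first statement. By symmetry, $1-\lambda$ is orthogonal to every function of $y$. Hence $p=1-\lambda$ satisfies (\ref{orth}) for $t=1$, and $p^2=1-y$. The quadratic $p=1-y/\theta$ is orthogonal to $1$ and to $1-\lambda$, so it satisfies (\ref{orth}) for $t=2$.
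\end{proof}

Thus $F_2$ acts on $\mu$ as a first-order step, and Lemmas \ref{lemsum} and \ref{lemone} apply to it. The step $F_1$ is a fixed damping of $\mu$.

\subsection{The Algorithm}

The zero $\theta$ used by $F_2$ cannot be prescribed, but we can apply $F_1$ until $\theta$ falls to a chosen target. Two preparatory stages make this wait both precise and short. The first removes the mass at large $y$, so that $\theta$ falls slowly. The second finds a scale $Y$ and removes the mass in a long interval below it.

In the rest of the article $K_0$ is a sufficiently large absolute constant, $K\ge K_0$, and $L=\ln K$. The letter $C$ denotes absolute constants. In this section we set
\[
n=\lceil\sqrt K\,L^2\rceil,\quad j_0=\lceil L^3\rceil,\quad\delta=L^{-2},\quad\beta=2-\frac1L,\quad
\tau_j=\frac{j_0}{4K}\Big(\frac j{j_0}\Big)^\beta .
\]
With $\beta=2$ the targets $\tau_j$ would be spaced like Chebyshev nodes near an endpoint. The slightly smaller exponent leaves room for error in hitting them.

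\begin{algorithm} \label{alg1} (One epoch for a balanced system; input $K$.)
\begin{enumerate}
\item Apply $F_1$ exactly $\lceil100nL^4\rceil$ times.
\item Apply $F_2$ in batches of $n$ steps, for at most $\lceil20L\rceil$ batches. After a batch, let $S$ be the sum of $1/\theta$ over its $n$ steps. Let $Y$ be the least of these $n$ values of $\theta$ and the current value. Stop after the first batch with $S\ge n/(10Y)$. If there is no such batch, or if it has $S\ge K$, end the epoch.
\item Set $J=\lceil Lj_0KY/n\rceil$. For $j=J,J-1,\dots,j_0$, apply $F_1$ until $\theta\le\tau_j$ and then apply $F_2$ once. If $\theta>\tau_j$ still holds after $\lceil4L/Y\rceil$ of these applications of $F_1$, end the epoch.
\end{enumerate}
\end{algorithm}

Between restarts the algorithm keeps only the iterate, its residual and $O(1)$ scalars.

\subsection{An Auxiliary Lemma on Polynomials with Inexact Zeros}

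\begin{lemma} \label{lempoly}
Let $j_0\le j\le J$ and $S\ge LJ/(110\,\tau_J)$. Let $\theta_i\in[(1-2\delta)\tau_i,\tau_i]$ for $j<i\le J$. Then
\[
e^{-Sy}\prod_{i=j+1}^J|1-y/\theta_i|\le K^{-3}\qquad\text{for all }y\ge\tau_j/4 .
\]
\end{lemma}

\begin{proof}
Set $\gamma=1/\beta$, so that $\frac12+\frac1{4L}\le\gamma\le\frac23$. Define $z$ by $y=\tau_1z^\beta$; then $z\ge j/4$. For real $s>0$ let
\[
u(s)=(z/s)^\beta,\qquad f(s)=\ln\big(|1-u(s)|+3\delta u(s)\big).
\]
Since $u(i)=y/\tau_i$, we have $\ln|1-y/\theta_i|\le f(i)$. The function $f$ decreases from $+\infty$ to $\ln3\delta$ on $(0,z]$, and increases to $0$ on $[z,\infty)$. Its total increase is $\ln(1/3\delta)\le2\ln L$. Hence
\begin{equation} \label{sumint}
\sum_{i=j+1}^Jf(i)\le\int_j^\infty f\,ds-\int_J^\infty f\,ds+2\ln L .
\end{equation}
We estimate the integrals by using $u$ as the variable, so that $|ds|=\gamma zu^{-\gamma-1}du$. Since $z=Ju(J)^\gamma$,
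\begin{equation} \label{tail}
-\int_J^\infty f\,ds\le\gamma z\int_0^{u(J)}\Big(\ln^+\frac1{|1-u|}\Big)\frac{du}{u^{\gamma+1}}
\le Cz\,u(J)^{1-\gamma}=\frac{CJy}{\tau_J}\le Sy .
\end{equation}
For the other integral we use the classical formula
\[
\gamma\int_0^\infty\ln|1-u|\,\frac{du}{u^{\gamma+1}}={\rm p.v.}\!\int_0^\infty\frac{u^{-\gamma}}{u-1}\,du=\pi\cot\pi\gamma\le-\frac{\pi^2}{4L}.
\]
We also have
\[
\int_0^\infty\ln\Big(1+\frac{3\delta u}{|1-u|}\Big)\frac{du}{u^{\gamma+1}}\le C\delta\ln\frac1\delta .
\]
Indeed, the ranges $u\le\frac12$ and $u\ge2$ contribute $O(\delta)$, and the rest is at most $C\int_0^1\ln(1+6\delta/w)\,dw$. Since $\delta\ln(1/\delta)=o(1/L)$, it follows that $\int_0^\infty f\,ds\le-z/L$.

The function $f$ changes sign only once, at a point $s_0<z$. If $j\le s_0$, then $\int_j^\infty f\,ds\le\int_0^\infty f\,ds\le-z/L$. If $j>s_0$, we use $j\le4z$ and the bound $f(s)\le-\frac12(z/s)^2$ for $s\ge z$. They give $\int_j^\infty f\,ds\le\int_{4z}^\infty f\,ds\le-z/8\le-z/L$.

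By (\ref{sumint}) and (\ref{tail}), the logarithm of the quantity in the lemma is therefore at most $-j_0/(4L)+2\ln L\le-3L$.
\end{proof}

\subsection{Convergence Properties of the Algorithm}

\begin{theorem} \label{thmbal} {\rm (Acceleration with Restart Lengths One and Two)}
Suppose the initial spectral measure is balanced and the ratio of its extreme atoms is at most $K$, where $K\ge K_0$. One epoch of Algorithm \ref{alg1} has cost $O(\sqrt K\ln^6K)$ and at least halves the energy. Hence repeated epochs reach relative accuracy $\varepsilon$ at cost
\[
O\big(\sqrt K\,\ln^6K\,\ln(2/\varepsilon)\big).
\]
In particular, one may take $K=\max\{\kappa,K_0\}$.
\end{theorem}

\begin{proof}
We first bound the cost. Stage 3 is entered only if $n/(10Y)\le S<K$. In that case
\begin{equation} \label{Jbounds}
2j_0\le Lj_0KY/n\le J\le2Lj_0KY/n\le3n\le K .
\end{equation}
The three stages thus cost $O(nL^4)$, $O(nL)$ and $O(JL/Y)=O(\sqrt K\,L^3)$, and the total is $O(\sqrt K\,L^6)$. The epoch applies $F_2$ at most $25Ln$ times.

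Normalize the initial energy to $1$, and suppose that the final energy exceeds $1/2$. Then no step terminates. Since $\mu$ is supported in $[1/K,1]$, throughout the epoch
\begin{equation} \label{mass}
1/(2K)\le|\mu|\le1 .
\end{equation}
We derive a contradiction in four parts.

\medskip\noindent (I) {\it The mean falls slowly.}
Each $F_2$ multiplies $\mu$ pointwise by at most $K^2$, and each $F_1$ by at most $e^{-y}$. So throughout Stages 2 and 3,
\[
\mu\big((\delta,1]\big)\le\exp(-100nL^4\delta)\,K^{50Ln}\le K^{-5}.
\]
Together with (\ref{mass}) this gives $\theta\le2\delta$, and hence $Y\le2\delta$. Moreover, in these stages one application of $F_1$ replaces $\theta$ by
\begin{equation} \label{slow}
\frac{\int y(1-y)\,d\mu}{\int(1-y)\,d\mu}\ge(1-\delta)(\theta-2K^{-4})\ge(1-2\delta)\theta,
\end{equation}
where we used $\theta\ge1/K$.

\medskip\noindent (II) {\it Stage 3 is entered.}
Let $\theta_k$ and $v_k$ be the means and variances along the $F_2$-orbit that starts with Stage 2. Let $Y_k=\min\{\theta_k,\theta_{k+1}\}$. By Lemma \ref{lemone}(ii), both $v_k$ and $v_kY_k$ are nondecreasing. By Lemma \ref{lemone}(i) and (\ref{mass}), $v_0\ge1/(2K^3)$. The product $v_k\cdot v_kY_k$ thus lies in $[1/(4K^7),1]$, so it cannot double in each of $\lceil20L\rceil$ batches.

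In a batch where it does not double, neither $v_k$ nor $v_kY_k$ doubles. Any two values of $Y_k$ in that batch then differ by a factor of at most $2$. Each of $\lfloor n/2\rfloor$ disjoint pairs of consecutive steps therefore uses a value $\theta\le2Y$, and so $S\ge n/(10Y)$. Hence Stage 2 finds a batch. If that batch had $S\ge K$, Lemma \ref{lemsum} would give $E\le1/e$. So Stage 3 is entered.

Since $1\le(J/j_0)^{1/L}\le e$, we have $J^2/(4eKj_0)\le\tau_J\le J^2/(4Kj_0)$. With (\ref{Jbounds}) and $Y\le2\delta$ this yields
\begin{equation} \label{tauJ}
\tau_J\le\frac{j_0Y^2}{L^2}\le\frac Y{10},\qquad
\frac{S\tau_J}J\ge\frac n{10Y}\cdot\frac J{4eKj_0}\ge\frac L{110}.
\end{equation}
All zeros in the last batch are at least $Y$. This batch therefore multiplies $\mu$ by at most $e^{-2Sy}$ at each $y\le Y$.

\medskip\noindent (III) {\it Every target is hit.}
Now let $\theta_j$ denote the zero used by $F_2$ in pass $j$ of Stage 3. We show by downward induction that pass $j$ begins with $\theta>\tau_j$, that it is completed, and that $\theta_j\in[(1-2\delta)\tau_j,\tau_j]$. Pass $J$ begins with $\theta\ge Y>\tau_J$.

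Suppose pass $j$ begins with $\theta>\tau_j$ and the claim holds for all earlier passes. The mass before the last batch of Stage 2 was at most $1$, and $F_1$ decreases $\mu$ pointwise. By (\ref{tauJ}) and Lemma \ref{lempoly}, until the $F_2$ step of pass $j$ we have
\begin{equation} \label{gap}
\mu\big([\tau_j/4,Y]\big)\le K^{-6}.
\end{equation}
If $F_1$ is applied $\lceil4L/Y\rceil$ times in this pass, then $\mu((Y,1])\le K^{-4}$. By (\ref{mass}), (\ref{gap}) and $\tau_j\ge1/K$, we then have
\[
\theta\le\tau_j/4+2K(K^{-6}+K^{-4})<\tau_j .
\]
So the pass is completed. It applies $F_1$ at least once and stops as soon as $\theta\le\tau_j$. Hence (\ref{slow}) gives $\theta_j\in[(1-2\delta)\tau_j,\tau_j]$.

Just before the $F_2$ step, the points $y\le Y$ contribute at most $\tau_j/4+2K^{-5}\le\theta_j/2$ to the mean. The second moment of $\bar\mu$ is therefore at least $Y\theta_j/2$, and its variance $v$ is at least $\theta_j(Y/2-\theta_j)$. By Lemma \ref{lemone}(i) and (\ref{tauJ}), the mean after the $F_2$ step is at least
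\[
v/\theta_j\ge Y/2-Y/10>\tau_J>\tau_{j-1}.
\]
This completes the induction.

\medskip\noindent (IV) {\it Conclusion.}
For $j_0\le j\le2j_0$ we have $\theta_j\le\tau_{2j_0}\le j_0/K$. The reciprocals of these zeros add up to at least $K$. Lemma \ref{lemsum}, applied to the folded measure at each of these steps, gives $E\le1/e$. This is the desired contradiction.
\end{proof}

By Remark \ref{remopt}, the bound is optimal up to the factor $\ln^6K$.

\subsection{Application to General Linear Systems}

\begin{corollary} \label{cordouble}
Let $Ax=b$ be any real system with $A\neq0$, consistent or not. Set $M_0=A^TA$ and $d=A^Tb$. If $A$ is symmetric PSD and the system is consistent, one may instead take $M_0=A$ and $d=b$. Let $\kappa$ be the ratio of the extreme positive eigenvalues of $M_0$, and let $x_*$ be the minimum-norm solution of $M_0x=d$. Suppose we are given $c\in[\Vert M_0\Vert,2\Vert M_0\Vert]$ and $K\ge\max\{4\kappa,K_0\}$. Apply Algorithm \ref{alg1} repeatedly in the CG form, starting from zero, to
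\[
\begin{pmatrix}cI&M_0-cI\\M_0-cI&cI\end{pmatrix}\begin{pmatrix}z_1\\z_2\end{pmatrix}=\begin{pmatrix}d\\0\end{pmatrix}.
\]
After cost $O(\sqrt K\ln^6K\,\ln(2/\varepsilon))$, the vector $x=z_1+z_2$ lies in the range of $M_0$ and satisfies $\Vert x-x_*\Vert_{M_0}\le\varepsilon\Vert x_*\Vert_{M_0}$.
\end{corollary}

\begin{proof}
In the coordinates $(z_1\pm z_2)/\sqrt2$, the matrix is $M_0\oplus(2cI-M_0)$ and the right-hand side is $(d,d)/\sqrt2$. The system is thus PSD and consistent, and the ratio of its extreme positive eigenvalues is at most $4\kappa$. It is balanced by Example \ref{exA}. Both blocks of every iterate are polynomials in $M_0$ applied to $d$, so $x$ lies in the range of $M_0$. Since $2cI-M_0\succeq M_0$, the initial energy is at most $\Vert x_*\Vert_{M_0}^2$. At all times $\Vert x-x_*\Vert_{M_0}^2\le2E$. Now apply Theorem \ref{thmbal}.
\end{proof}

On the doubled system, $F_1$ is a Richardson step of size $1/c$. This alone does not explain the acceleration, since the hard examples of Theorem \ref{thmper} are balanced too.

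\section{Schedules of Orders One and Five for Arbitrary Systems} \label{sec5}

\subsection{The Algorithm}

We now drop the assumption of balance. The notation $K_0$, $K$, $L$ is as before, and we set
\[
Z=\lfloor\sqrt L/10\rfloor,\quad\Gamma=2^Z,\quad N=\sqrt K,\quad
y_j=K^{-1/10}\Gamma^{-5j},\quad n_j=\lceil10L/y_j\rceil .
\]
Then $K^{-1/5}\le y_j\le K^{-1/10}$ for $0\le j\le Z+1$. As $K\to\infty$, the number $\Gamma$ grows faster than every power of $L$ and more slowly than every positive power of $K$. We use this without further comment.

\begin{algorithm} \label{alg2} (One epoch for an arbitrary system; input $K$.)
Perform the rounds $j=0,1,\dots,Z$ in order. Round $j$ consists of $\lceil N/n_j\rceil$ passes. In each pass, draw $k$ uniformly from $\{n_j+1,\dots,2n_j\}$, independently of the past. Apply $F_1$ exactly $k$ times and then apply $F_5$ once.
\end{algorithm}

The schedule does not look at the residuals, and an epoch costs at most $5N(Z+1)$. The analysis has two parts. In some round, the earlier steps have emptied a wide interval of the spectrum. After a long run of $F_1$, the mass above that interval can be nearly removed by a polynomial of degree four. The fifth zero of $F_5$ is then free to lie at the lower end of the interval.

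\subsection{An Auxiliary Lemma on Long Runs of $F_1$}

The concentration argument in the next proof is a finite-time form of the known localization of limiting measures; see \cite[Section 2]{CST}.

\begin{lemma} \label{lemrun}
Let $K^{-1/5}\le y\le K^{-1/10}$, $n=\lceil10L/y\rceil$ and $y_*=\Gamma^{-3}y$. Let $\nu_0$ be supported in $[1/K,1]$, with at least two atoms and $E(\nu_0)\le1$. Let $\nu_k$ be its orbit under $F_1$. There is a set $G\subset\{n+1,\dots,2n\}$ with at least $n/2$ elements and the following property. If $k\in G$ and
\[
E(\nu_k)>1/2,\qquad\nu_k\big([y_*,y]\big)\le K^{-6},
\]
then $k$ applications of $F_1$ followed by one of $F_5$ either terminate or have step sum at least $\Gamma^2n$.
\end{lemma}

\begin{proof}
We use the notation of Lemma \ref{lemone}. Let $\ell=\lfloor\sqrt n\rfloor$, and let $G$ consist of those $k$ for which
\begin{equation} \label{good}
v_{k+2\ell+1}-v_{k-2\ell}\le20/\sqrt n,\qquad E(\nu_k)-E(\nu_{k+1})\le4/n .
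\end{equation}
The sequences $v_i$ and $E(\nu_i)$ are monotone and lie in $[0,1]$. Summed over $k$, the two left-hand sides are at most $4\ell+1\le5\sqrt n$ and $1$, respectively. Each condition thus fails for at most $n/4$ values of $k$, so $G$ has at least $n/2$ elements.

Fix $k\in G$ satisfying the hypotheses. Then $1/(2K)\le|\nu_i|\le1$ for $i\le k$. Set $h=\lfloor n/2\rfloor$ and $\sigma=\Gamma^{-6}$.

Suppose first that $v_h\le\sigma$. Lemma \ref{lemone} gives
\[
\prod_{i<h}\theta_i^2=\frac{|\nu_0|}{|\nu_h|}\prod_{i<h}v_i\le2K\sigma^h .
\]
By the inequality of arithmetic and geometric means, $\sum_{i<h}1/\theta_i\ge h(2K)^{-1/(2h)}\Gamma^3\ge\Gamma^2n$, as required.

From now on let $v_h>\sigma$. Then $\theta_i\ge v_i>\sigma$ for all $i\ge h$. The steps $h,\dots,k-1$ therefore multiply the measure on $[y,\sigma]$ by at most $e^{-ny}\le K^{-10}$. With the hypothesis on $[y_*,y]$, this gives
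\begin{equation} \label{empty}
\bar\nu_k\big([y_*,\sigma]\big)\le4K^{-5}.
\end{equation}

\medskip\noindent (I) {\it Concentration.}
Write $R=R_k$ and $\omega=n^{-2/5}$. For $i\ge h$, Lemma \ref{lemone}(ii) gives $|\theta_{i+2}-\theta_i|\le(v_{i+1}-v_i)/\sigma$. Let $i\equiv k\pmod2$ and $|i-k|\le2\ell$. By (\ref{good}), the numbers $\theta_i,\theta_{i+1},v_i,v_{i+1}$ differ from $\theta_k,\theta_{k+1},v_k,v_{k+1}$ by at most $20/(\sigma\sqrt n)$. So on $[0,1]$ the multiplier $(v_i/v_{i+1})R_i^2$, which takes $\bar\nu_i$ to $\bar\nu_{i+2}$, differs from $R^2$ by at most $C\sigma^{-4}n^{-1/2}\le\omega/2$.

Comparing $\bar\nu_k$ with the probability measure $\bar\nu_{k-2\ell}$ gives $\bar\nu_k\{R^2\le1-\omega\}\le(1-\omega/2)^\ell$. Comparing it with $\bar\nu_{k+2\ell}$ gives $\bar\nu_k\{R^2\ge1+\omega\}\le(1+\omega/2)^{-\ell}$. Since $\omega\ell\ge n^{1/10}/2$, we obtain
\begin{equation} \label{conc}
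\bar\nu_k\{|R^2-1|\ge\omega\}\le2K^{-5}.
\end{equation}

Write $R-1=(\lambda-\lambda_-)(\lambda-\lambda_+)/v_k$. The two roots are real, with $\lambda_+-\lambda_-\ge2\sqrt{v_k}$ and $0<\lambda_+\le2$. If $|R(\lambda)^2-1|<\omega$, then either $|R(\lambda)+1|<\omega$ or $|R(\lambda)-1|<\omega$. In the second case $\lambda$ is within $\omega$ of $\lambda_-$ or of $\lambda_+$.

\medskip\noindent (II) {\it We have $\lambda_-\le\sigma/2$.}
Suppose not. Then every $\lambda\le\sigma/4$ has $R(\lambda)>1$ and is farther than $\omega$ from $\lambda_\pm$. By (\ref{conc}), $\bar\nu_k([0,\sigma/4])\le2K^{-5}$. Hence $E(\nu_k)/|\nu_k|\le4/\sigma+2K^{-4}\le5/\sigma$. Lemma \ref{lemone}(i) now gives $E(\nu_k)-E(\nu_{k+1})\ge|\nu_k|\ge\sigma/10$, contrary to (\ref{good}).

\medskip\noindent (III) {\it A test polynomial.}
Let $q=(R+1)(\lambda_+-\lambda)^2$. It has degree four, and $|q|\le8/\sigma$ on $[0,1]$. By (II), every point within $\omega$ of $\lambda_-$ lies below $\sigma$. Hence $(y_*,1]$ is covered by the following three sets.
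\begin{itemize}
\item The union of the sets in (\ref{empty}) and (\ref{conc}). Its $\bar\nu_k$-mass is at most $6K^{-5}$.
\item The set where $|R-1|<\omega$ and $|\lambda-\lambda_+|<\omega$. There $q^2\le9\omega^4$.
\item The set where $|R+1|<\omega$. There $q^2\le16\omega^2$ and $(R-1)^2\ge1$. By Lemma \ref{lemone}(iii) and (\ref{good}), its $\bar\nu_k$-mass is at most $20/(\sigma\sqrt n)$.
\end{itemize}
Adding the three contributions gives
\[
\int_{\lambda>y_*}q^2\,d\bar\nu_k\le C\sigma^{-1}n^{-13/10}.
\]
For a lower bound we take norms in $L^2(\bar\nu_k)$. Since $\Vert(\lambda_+-\lambda)^2\Vert\ge\int(\lambda_+-\lambda)^2d\bar\nu_k\ge v_k$,
\[
\Vert q\Vert\ge2\Vert(\lambda_+-\lambda)^2\Vert-4\Vert R-1\Vert\ge2\sigma-4\big(20/(\sigma\sqrt n)\big)^{1/2}\ge\sigma .
\]
If $F_5$ does not terminate, (\ref{ritz}) shows that its smallest zero is at most $y_*+C\sigma^{-3}n^{-13/10}$. This is at most $2y_*$, because $y_*\ge\Gamma^{-3}/n$. The step sum is therefore at least $\Gamma^3/(2y)\ge\Gamma^3n/(22L)\ge\Gamma^2n$.
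\end{proof}

\subsection{Convergence Properties of the Algorithm}

\begin{theorem} \label{thmgen} {\rm (Sublinear Dependence on $\kappa$)}
Let $H\ne0$ be any symmetric PSD matrix, let $r_0$ be any residual, and let $K\ge\max\{\kappa,K_0\}$. Repeated epochs of Algorithm \ref{alg2} reach relative accuracy $\varepsilon$ at expected cost
\[
O\big(K\,e^{-\sqrt{\ln K}/20}\,\ln(2/\varepsilon)\big).
\]
\end{theorem}

\begin{proof}
Consider one epoch. Scale so that the spectral measure is supported in $[1/K,1]$ and the initial energy is $1$. Call a pass of round $j$ {\it good} if its $k$ lies in the set $G$ of Lemma \ref{lemrun}, formed with $y=y_j$ and the measure at the start of the pass. If that measure has fewer than two atoms, call the pass good in any case.

Given the past, each pass is good with probability at least $1/2$. Each round has at least $K^{1/4}$ passes. By the Azuma--Hoeffding inequality and a union bound, with probability at least $1/2$ at least a quarter of the passes in every round are good. We claim that in this event the epoch either halves the energy or has step sum at least $\Gamma N/2$.

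Suppose it does neither. In particular, no step terminates. For $1\le j\le Z+1$, let $S_j$ be the sum of $1/\theta$ over the zeros $\theta\ge y_j$ produced in rounds $0,\dots,j-1$. The sequence $S_j$ is nondecreasing. Round $0$ produces at least $N$ zeros, all at most $1$, and at most $y_1\Gamma N/2\le N/2$ of them lie below $y_1$. Hence $S_1\ge N/2$. Since $S_{Z+1}<2^ZN/2$, there is a $j\in\{1,\dots,Z\}$ with $S_{j+1}<2S_j$.

At any moment of round $j$, let $P$ be the product of the polynomials applied so far in the epoch. Let $\Gamma^{-3}y_j\le\lambda\le y_j$. We split the zeros of $P$ into three classes and bound their contributions to $\ln|P(\lambda)|$.
\begin{itemize}
\item The zeros counted in $S_j$ are at least $\lambda$. They contribute at most $-\lambda S_j$.
\item The other zeros $\theta\ge y_{j+1}$ have reciprocals adding up to at most $S_{j+1}-S_j<S_j$. Since $\ln|1-u|\le u/e$ for $u\ge0$, they contribute at most $\lambda S_j/e$.
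\item For a zero $\theta<y_{j+1}$, the ratio $u=\lambda/\theta$ is at least $\Gamma^2$, so $\ln|1-u|\le2u\Gamma^{-2}\ln\Gamma$. The whole step sum is below $\Gamma N/2\le\Gamma S_j$. These zeros thus contribute at most $2\lambda S_j\Gamma^{-1}\ln\Gamma$.
\end{itemize}
It follows that $\ln|P(\lambda)|\le-\lambda S_j/2\le-K^{-1/5}N/4\le-3L$. The initial mass is at most $1$, so the interval $[\Gamma^{-3}y_j,y_j]$ has mass at most $K^{-6}$ throughout round $j$.

By Lemma \ref{lemrun}, each good pass of round $j$ has step sum at least $\Gamma^2n_j$. The round therefore has step sum at least $\Gamma^2N/4\ge\Gamma N/2$. This contradiction proves the claim.

By the claim and Lemma \ref{lemsum}, each epoch multiplies the energy by at most $\exp(-\Gamma N/(2K))$ with conditional probability at least $1/2$. No epoch increases the energy. The expected number of epochs needed is thus at most $2\lceil4K\ln(1/\varepsilon)/(\Gamma N)\rceil$. Each costs at most $5N(Z+1)$. Since $\Gamma N\le K$ and $(Z+1)/\Gamma=O(e^{-\sqrt L/20})$, the theorem follows.
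\end{proof}

\section*{Final Remarks}

A linear dependence on the condition number is not inherent in Krylov methods with bounded restart length. It is unavoidable for every fixed periodic schedule, so the good behavior of such schedules in experiments cannot be turned into a worst-case bound of lower order. On balanced systems, the timing of $F_1$ and $F_2$ alone recovers the order of CG up to logarithms. On arbitrary systems, restart lengths within the range $t\le5$ used in \cite{Kal} give expected cost $o(\kappa)\ln(2/\varepsilon)$.

Two limitations should be kept in mind. First, the upper bounds are asymptotic statements in exact arithmetic. The constants are large, we have not studied rounding errors, and we do not claim that the algorithms compete with CG in practice.

Second, for an unmodified system that is not balanced, we do not know whether bounded restart lengths can achieve the order $\sqrt\kappa$, or even $\kappa^{1-c}$ for some $c>0$. The proof of Theorem \ref{thmbal} uses balance to keep the zero of $F_1$ at the center of the spectrum. Without balance that zero moves, and it may remove the small amount of mass that lets $\theta$ descend gradually to its target. Closing the gap between Theorems \ref{thmbal} and \ref{thmgen} is the main problem left open.

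\end{document}
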